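\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\px}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Splitting Proximal Point Algorithms for Convex Sums of Nonconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the permuted-order and random order splitting proximal point algorithms for a finite sum of Lipschitz functions. De Brito, Lara and Thang proved their convergence for prox-convex components. We show that their hypotheses force every component to be the restriction of a convex function, and we extend their theorems to nonsmooth semiconvex components of which only the sum is convex or quasiconvex. For weakly convex components with a convex sum, nonincreasing stepsizes guarantee convergence of either method if and only if $\sum\beta_k=+\infty$ and $\sum\beta_k^{3/2}<+\infty$. For $\nu$-paraconvex components, the exact exponent is $(1+2\nu)/(1+\nu)$.
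\end{abstract}

\section{Introduction}

A convex objective is often given as a sum of terms that are not convex, as when a strongly convex loss compensates for a nonconvex penalty. A splitting method handles one term at a time, so it is not clear whether it can benefit from a property of the sum alone.

We examine this question for the problem
\begin{equation}\label{main}
\min_{x\in K} f(x):=\sum_{i=1}^N f_i(x),
\end{equation}
where $K\subseteq\R^n$ is closed and each $f_i:K\to\R$ is Lipschitz continuous. The splitting proximal point algorithm (PPA) applies the proximity operator of one component at each step. The components are visited either in permuted cycles (Method~1) or at random (Method~2).

For convex components, Bertsekas \cite{Ber} proved convergence of the cyclic and random versions to a minimizer when the stepsizes satisfy
\begin{equation}\label{classical}
\sum_k\beta_k=+\infty,\qquad \sum_k\beta_k^2<+\infty.
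\end{equation}
Ba\v{c}\'ak \cite{Bac} and Pischke \cite{Pis} carried this theory over to Hadamard spaces. The work closest to ours is that of de Brito, Lara and Thang \cite[Theorems 3.1 and 3.3]{BLT}, who proved convergence of both methods under \eqref{classical} for components that are prox-convex in the sense of Grad and Lara \cite{GL}. For a single value of the proximal parameter, this class contains nonconvex functions. The proofs in \cite{BLT}, however, use prox-convexity at every $\beta_k$. We show in Proposition~\ref{hidden} that each component is then the restriction of a convex function.

For nonconvex components, the general guarantees concern stationarity. Weakly convex problems are treated in \cite{DD,DR,LZSL}, and paraconvex ones in \cite{HH}. Atenas and Solodov \cite{AS} study the cluster points of bounded iterates of related splitting methods for Clarke regular functions. Convergence of the whole sequence is known under further hypotheses, such as sharpness \cite{LZSL} or, for reshuffled gradient steps, a Kurdyka--\L ojasiewicz inequality \cite{MP}. Convex sums of smooth nonconvex terms are familiar from variance reduction \cite{AY}.

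In this paper we require convexity of the sum only. The components may be nonsmooth and semiconvex with an arbitrary modulus $\omega$. We prove that both methods converge to a minimizer, almost surely for Method~2, whenever a minimizer exists and
\begin{equation}\label{steps}
\sum_k\beta_k=+\infty,\quad \sum_k\beta_k e_\omega(\beta_k)<+\infty,
\quad\text{where } e_\omega(\beta):=\inf_{0<r\le1}\Big\{\frac{\beta}{r}+\omega(r)\Big\}.
\end{equation}
We assume neither boundedness of the iterates nor an error bound. If the sum is only quasiconvex, the iterates still converge, and the limit is stationary. For $\omega=0$, condition \eqref{steps} is \eqref{classical}. This case contains the theorems of \cite{BLT}, and in our formulation it already admits nonconvex components.

We then prove that \eqref{steps} is exact for nonincreasing stepsizes and the power moduli $\omega(r)=\rho r^\nu$, $0<\nu\le1$. For weakly convex components, it reads $\sum\beta_k=+\infty$ and $\sum\beta_k^{3/2}<+\infty$. Thus the classical stepsizes $(k+1)^{-a}$ with $1/2<a\le2/3$ can make both methods diverge, although $f$ is convex and attains its minimum. The construction exploits the fact that a cycle of proximal steps need not descend along any potential. For projections this was shown by Baillon, Combettes and Cominetti \cite{BCC}. Cominetti, Roshchina and Williamson \cite{CRW} obtained divergence of under-relaxed projections for a specially chosen, slowly vanishing sequence. Our counterexamples apply to every nonincreasing sequence that violates the condition.

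Section~\ref{sec2} collects the definitions and auxiliary results. Section~\ref{sec3} proves convergence of the two methods, and Section~\ref{sec4} proves that the stepsize condition is necessary. Section~\ref{sec5} closes with open questions.

\section{Preliminaries and Basic Definitions}\label{sec2}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $t_+=\max\{t,0\}$. Let $K\subseteq\R^n$ be nonempty and closed, and let $h:K\to\R$ be $L$-Lipschitz. For $\beta>0$, the set
\[
\px_{\beta h}(K,z):=\operatorname*{argmin}_{y\in K}\Big\{h(y)+\frac1{2\beta}\|y-z\|^2\Big\}
\]
is nonempty. If $z\in K$, comparison with $y=z$ gives
\begin{equation}\label{move}
\|\bar x-z\|\le2L\beta\qquad\text{for all }\bar x\in\px_{\beta h}(K,z).
\end{equation}

A point $\bar x\in K$ is \emph{stationary} for $h$ if $h(y)\ge h(\bar x)-o(\|y-\bar x\|)$ as $y\to\bar x$ in $K$. When $K$ is convex, $h$ is \emph{quasiconvex} if its sublevel sets are convex. We call $h$ \emph{pseudoconvex} if it is quasiconvex and all its stationary points are minimizers. Convex functions are pseudoconvex.

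\begin{definition}[\cite{GL,BLT}]
The function $h$ is \emph{prox-convex} on $K$ with parameter $\beta>0$ and value $\alpha>0$ if, for all $z\in K$ and $\bar x\in\px_{\beta h}(K,z)$,
\begin{equation}\label{pc}
h(\bar x)-h(y)\le\frac\alpha\beta\ip{\bar x-z}{y-\bar x}\qquad\forall\,y\in K.
\end{equation}
\end{definition}

Rockafellar \cite{Roc} showed that global firm nonexpansiveness of the proximity operator requires convexity. The next result is a counterpart for vanishing parameters on an arbitrary closed set.

\begin{proposition}\label{hidden}
Let $h$ be $L$-Lipschitz and prox-convex on $K$ with value $\alpha$ for each parameter of a sequence $\beta_k\to0$. Then $h$ has a convex Lipschitz extension $\tilde h$ to $\R^n$ such that
\[
\px_{\beta_kh}(K,z)=\px_{(\beta_k/\alpha)\tilde h}(\R^n,z)\qquad\text{for all $k$ and all $z\in K$.}
\]
\end{proposition}

\begin{proof}
For each $k$, $z\in K$ and $\bar x\in\px_{\beta_kh}(K,z)$, consider the affine function
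\[
a(y)=h(\bar x)+\frac{\alpha}{\beta_k}\ip{z-\bar x}{y-\bar x}.
\]
By \eqref{pc}, $a\le h$ on $K$. By \eqref{move}, $a$ is $2\alpha L$-Lipschitz and $a(z)\ge h(\bar x)\ge h(z)-2L^2\beta_k$. The supremum $\tilde h$ of all these functions is therefore convex, Lipschitz and equal to $h$ on $K$. Each $a$ supports $\tilde h$ at its point $\bar x$. Hence $\frac\alpha{\beta_k}(z-\bar x)\in\partial\tilde h(\bar x)$, which proves the last assertion.
\end{proof}

We will work with the following classes of functions (see \cite{CS,HH}).

\begin{definition}
Let $K$ be convex. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(r)\to0$ as $r\downarrow0$, and put $\Omega(r)=r\omega(r)$. The function $h$ is \emph{$\omega$-semiconvex} if
\[
h((1-t)x+ty)\le(1-t)h(x)+th(y)+t(1-t)\Omega(\|x-y\|)
\]
for all $x,y\in K$ and $t\in[0,1]$. For $\nu\in(0,1]$, it is \emph{$\nu$-paraconvex} if this holds with $\omega(r)=\rho r^\nu$ for some $\rho\ge0$.
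\end{definition}

The case $\nu=1$ is weak convexity. The function $e_\omega$ in \eqref{steps} satisfies $e_\omega(\beta)\ge\beta$ and tends to $0$ with $\beta$. Taking $r=\beta^{1/(1+\nu)}$ shows that
\begin{equation}\label{power}
\omega(r)=\rho r^\nu\quad\Longrightarrow\quad e_\omega(\beta)\le(1+\rho)\beta^{\nu/(1+\nu)}\quad\text{for }\beta\le1.
\end{equation}

\begin{lemma}\label{proxineq}
Let $K$ be convex, let $\psi$ be differentiable on $\R^n$, and let $h$ be $\omega$-semiconvex on $K$. If $\bar x\in\px_{\beta(h+\psi)}(K,z)$, then
\[
h(y)\ge h(\bar x)+\Big\langle\frac{z-\bar x}\beta-\nabla\psi(\bar x),\,y-\bar x\Big\rangle-\Omega(\|y-\bar x\|)\qquad\forall\,y\in K.
\]
\end{lemma}

\begin{proof}
Compare the proximal objective at $\bar x$ and at $\bar x+t(y-\bar x)$, bounding $h$ at the latter point by semiconvexity. Then divide by $t$ and let $t\downarrow0$.
\end{proof}

For the rest of this section, $K$ is closed and convex, $f:K\to\R$ is $A$-Lipschitz with $A>0$, and $N$ and $\omega$ are fixed. We say that $g$ is a \emph{$\beta$-approximate subgradient} of $f$ at $x\in K$ if $\|g\|\le A$ and, for all $y\in K$,
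\begin{equation}\label{approx}
f(y)\ge f(x)+\ip g{y-x}-3A^2\beta(1+\|y-x\|)-N\Omega(\|y-x\|+A\beta).
\end{equation}
This inequality is informative only near $x$. Convexity of $f$ extends it to distant points.

\begin{lemma}\label{far}
Let $g$ be a $\beta$-approximate subgradient at $x$. Let $y\in K$, $d=\|y-x\|$ and $C_0=\max\{9A^2,2N\}$.
\begin{itemize}
\item[$(a)$] If $f$ is quasiconvex and $f(y)\le f(x)$, then $\ip g{y-x}\le C_0(1+d)e_\omega(\beta)$.
\item[$(b)$] If $f$ is convex, then $\ip g{y-x}\le f(y)-f(x)+C_0(1+d)e_\omega(\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to prove both bounds with $\beta/r+\omega(r)$ in place of $e_\omega(\beta)$, for every $r\in(0,1]$. If $r<2A\beta$, they follow from
\[
\ip g{y-x}+|f(y)-f(x)|\le2Ad\le4A^2d\beta/r.
\]
Otherwise, put $t=r/(2+2d)$ and $y_t=x+t(y-x)$. Then $\|y_t-x\|\le r/2$ and $A\beta\le r/2$, so \eqref{approx} at $y_t$ gives
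\[
\ip g{y-x}\le\frac{f(y_t)-f(x)}t+(1+d)\Big(\frac{9A^2\beta}r+2N\omega(r)\Big).
\]
The first term is at most $0$ in case $(a)$ and at most $f(y)-f(x)$ in case $(b)$.
\end{proof}

The next lemma will serve for both methods. Part $(a)$ adapts the classical quasi-Fej\'er argument for quasiconvex minimization (see \cite{KM}).

\begin{lemma}\label{conv}
Suppose that $S:=\operatorname{argmin}_Kf\ne\emptyset$, $\beta_k\to0$ and $\sum\beta_k=+\infty$. Let $(X_k)\subseteq K$ satisfy
\[
X_{k+1}=X_k-c\beta_kg_k+\xi_k,
\]
where $c>0$, $g_k$ is a $\beta_k$-approximate subgradient at $X_k$, and $\sum\xi_k$ converges.
\begin{itemize}
\item[$(a)$] If $f$ is quasiconvex and the series $\sum\beta_ke_\omega(\beta_k)$, $\sum\|\xi_k\|^2$ and $\sum\ip{\xi_k}{X_k}$ converge, then $(X_k)$ converges to a stationary point.
\item[$(b)$] If $f$ is convex and $S$ is bounded, then $\dist(X_k,S)\to0$.
\end{itemize}
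\end{lemma}

\begin{proof}
$(a)$ Let $y\in K$ satisfy $f(y)\le f(X_k)$ for all large $k$, and put $d_k=\|X_k-y\|$. By Lemma~\ref{far}$(a)$, for large $k$,
\begin{equation}\label{fejer}
d_{k+1}^2\le d_k^2+\varepsilon_k(1+d_k)+\zeta_k,
\end{equation}
where $\varepsilon_k=2cC_0\beta_ke_\omega(\beta_k)$ and $\zeta_k=2\ip{\xi_k}{X_k-y}+\|X_{k+1}-X_k\|^2$. Both $\sum\varepsilon_k$ and $\sum\zeta_k$ converge. Summing \eqref{fejer} gives $\max_{l\le k}d_l^2\le C(1+\max_{l\le k}d_l)$ with $C$ independent of $k$, so $(d_k)$ is bounded. The sequence $d_k^2-\sum_{l<k}[\varepsilon_l(1+d_l)+\zeta_l]$ is then bounded and eventually nonincreasing. Hence $(d_k)$ converges.

This applies to every $y\in S$, so $(X_k)$ is bounded. Let $\ell=\liminf f(X_k)$. If $\ell=\min_Kf$, some cluster point lies in $S$, and taking it as $y$ proves convergence. If $\ell>\min_Kf$, the set $U=\{y\in K:f(y)<\ell\}$ is nonempty and open in $K$. For two cluster points $p,p'$, the affine function $y\mapsto\|p-y\|^2-\|p'-y\|^2$ vanishes on $U$, and hence on the convex set $K$. Taking $y=p$ gives $p=p'$.

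Thus $X_k\to\bar x\in K$, and $\sum\beta_kg_k$ converges. Fix $y\in K\setminus\{\bar x\}$, average \eqref{approx} over $k\le m$ with weights $\beta_k$, and let $m\to\infty$. We obtain $f(y)\ge f(\bar x)-N\Omega(2\|y-\bar x\|)$, so $\bar x$ is stationary.

$(b)$ Put $Z_k=X_k+\sum_{l\ge k}\xi_l$. Then $Z_k-X_k\to0$ and $Z_{k+1}=Z_k-c\beta_kg_k$. Let $y_k$ be the projection of $Z_k$ onto $S$, and let $D_k=\|Z_k-y_k\|$.

Fix $\delta>0$. By convexity and compactness of $S$, there is $\mu>0$ such that $f(x)-\min_Kf\ge\mu\dist(x,S)$ whenever $x\in K$ and $\dist(x,S)\ge\delta/2$. If $k$ is large and $D_k\ge\delta$, Lemma~\ref{far}$(b)$ yields $\ip{g_k}{y_k-Z_k}\le-\mu D_k/2$, and so
\[
D_{k+1}^2\le D_k^2-c\mu\delta\beta_k+c^2A^2\beta_k^2\le D_k^2-c\mu\delta\beta_k/2.
\]
Therefore $D_k<\delta$ infinitely often. Since $|D_{k+1}-D_k|\to0$, the same inequality gives $\limsup D_k\le\delta$.
\end{proof}

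\section{Splitting Proximal Point Algorithms}\label{sec3}

We consider problem \eqref{main} under the following assumptions.
\begin{itemize}
\item[(A1)] $K$ is nonempty, closed and convex, and each $f_i$ is $L$-Lipschitz on $K$, with $L>0$.
\item[(A2)] $f_i=h_i+\psi_i$, where $h_i$ is $\omega$-semiconvex on $K$ and the differentiable functions $\psi_i:\R^n\to\R$ satisfy $\sum_i\psi_i=0$. On $K$, each $\nabla\psi_i$ is $L$-Lipschitz and bounded in norm by $L$.
\end{itemize}
The basic case is $\psi_i=0$. The terms $\psi_i$ allow us to leave out of $\omega$ any smooth nonconvexity that cancels in the sum. We put $A=2NL$ and $S=\operatorname{argmin}_Kf$. All iterates after the initial point lie in $K$, so we may assume that $x_0\in K$.

\subsection{Permuted-order Version}

\paragraph{Method 1.} Choose $x_0\in K$, stepsizes $\beta_k>0$ and arbitrary permutations $\pi_k$ of $\{1,\dots,N\}$. For $k\ge0$, take any
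\[
x_{kN+j}\in\px_{\beta_kf_{\pi_k(j)}}(K,x_{kN+j-1}),\qquad j=1,\dots,N.
\]

\begin{proposition}\label{cycle}
Under {\rm(A1)} and {\rm(A2)}, the vector $g_k=(x_{kN}-x_{(k+1)N})/\beta_k$ is a $\beta_k$-approximate subgradient of $f$ at $x_{kN}$.
\end{proposition}

\begin{proof}
Write $x=x_{kN}$ and $\beta=\beta_k$. Let the step of this cycle that uses $f_i$ go from $z_i$ to $\bar x_i$, and put $p_i=(z_i-\bar x_i)/\beta$. By \eqref{move}, $\|p_i\|\le2L$ and $\|\bar x_i-x\|\le A\beta$. Since $h_i$ is $2L$-Lipschitz, Lemma~\ref{proxineq} gives, for $y\in K$,
\begin{align}
h_i(y)&\ge h_i(\bar x_i)+\ip{p_i-\nabla\psi_i(\bar x_i)}{y-\bar x_i}-\Omega(\|y-\bar x_i\|)\notag\\
&\ge h_i(x)+\ip{p_i-\nabla\psi_i(x)}{y-x}\notag\\
&\qquad-LA\beta(5+\|y-x\|)-\Omega(\|y-x\|+A\beta).\label{one}
\end{align}
Now $\sum h_i=f$, $\sum\nabla\psi_i=0$, $\sum p_i=g_k$ and $NL=A/2$. Summing over $i$ proves \eqref{approx}, and $\|g_k\|\le A$.
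\end{proof}

\begin{theorem}\label{thm1}
Assume {\rm(A1)}, {\rm(A2)} and $S\ne\emptyset$, and let $(x_l)$ be generated by Method~1.
\begin{itemize}
\item[$(a)$] If $f$ is quasiconvex and \eqref{steps} holds, then $(x_l)$ converges to a stationary point of $f$. The limit is a minimizer if $f$ is pseudoconvex, and in particular if $f$ is convex.
\item[$(b)$] If $f$ is convex, $S$ is bounded, $\beta_k\to0$ and $\sum\beta_k=+\infty$, then $\dist(x_l,S)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $\beta_k\to0$. By Proposition~\ref{cycle}, Lemma~\ref{conv} applies with $X_k=x_{kN}$, $c=1$ and $\xi_k=0$. The conclusions pass to the whole sequence because $\|x_{kN+j}-x_{kN}\|\le A\beta_k$ for $1\le j\le N$.
\end{proof}

\subsection{Random Order Version}

\paragraph{Method 2.} Choose $x_0\in K$ and stepsizes $\beta_k>0$. Let $i_0,i_1,\dots$ be independent and uniformly distributed on $\{1,\dots,N\}$. For $k\ge0$, take
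\[
x_{k+1}\in\px_{\beta_kf_{i_k}}(K,x_k),
\]
with ties resolved by any fixed rule. We put $\mathcal F_k=\sigma(i_0,\dots,i_{k-1})$.

\begin{proposition}\label{mean}
Under {\rm(A1)} and {\rm(A2)},
\[
x_{k+1}=x_k-\frac{\beta_k}Ng_k+\xi_k,
\]
where $g_k$ is an $\mathcal F_k$-measurable $\beta_k$-approximate subgradient of $f$ at $x_k$, $\E[\xi_k\mid\mathcal F_k]=0$ and $\|\xi_k\|\le4L\beta_k$.
\end{proposition}

\begin{proof}
Let $\bar x_i$ be the value of $x_{k+1}$ when $i_k=i$. Put $p_i=(x_k-\bar x_i)/\beta_k$ and $g_k=\sum p_i$. Then \eqref{one} holds with $x=x_k$, and summation gives \eqref{approx}. Finally, $\xi_k=\beta_k(g_k/N-p_{i_k})$ and $\|p_i\|\le2L$.
\end{proof}

\begin{theorem}\label{thm2}
Assume {\rm(A1)}, {\rm(A2)} and $S\ne\emptyset$, and let $(x_k)$ be generated by Method~2.
\begin{itemize}
\item[$(a)$] If $f$ is quasiconvex and \eqref{steps} holds, then $(x_k)$ converges almost surely to a stationary point of $f$. The limit is a minimizer if $f$ is pseudoconvex, and in particular if $f$ is convex.
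\item[$(b)$] If $f$ is convex, $S$ is bounded and \eqref{classical} holds, then $\dist(x_k,S)\to0$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $\sum\beta_k^2<+\infty$. Hence $\sum\|\xi_k\|^2<+\infty$, and the partial sums of $\sum\xi_k$ form a martingale bounded in $L^2$, which converges almost surely. Part $(b)$ follows from Lemma~\ref{conv}$(b)$ with $c=1/N$.

For $(a)$, fix $y\in S$ and put $d_k=\|x_k-y\|$. Proposition~\ref{mean}, Lemma~\ref{far}$(a)$ and \eqref{move} give
\begin{align*}
\E[1+d_{k+1}^2\mid\mathcal F_k]&\le1+d_k^2+\frac{2C_0}N\beta_ke_\omega(\beta_k)(1+d_k)+4L^2\beta_k^2\\
&\le\big(1+C\beta_ke_\omega(\beta_k)\big)(1+d_k^2)
\end{align*}
for a constant $C$. Thus $\sup_k\E\|x_k\|^2<+\infty$. The partial sums of $\sum\ip{\xi_k}{x_k}$ therefore also form a martingale bounded in $L^2$, and Lemma~\ref{conv}$(a)$ applies to almost every path.
\end{proof}

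\begin{remark}
Theorems 3.1 and 3.3 of \cite{BLT} follow from the case $\omega=0$, $\psi_i=0$, even when $K$ is not convex. By Proposition~\ref{hidden}, their iterates lie in $K$ and are iterates of Methods 1 and 2 for convex Lipschitz extensions $\tilde f_i$ on $\R^n$, with stepsizes $\beta_k/\alpha$. It remains to check that $\tilde f=\sum\tilde f_i$ has infimum $\min_Kf$.

Suppose that $\tilde f(y)=\min_Kf-\mu$ with $\mu>0$, and run Method~1. By Proposition~\ref{cycle}, the distances $d_k=\|x_{kN}-y\|$ satisfy
\[
d_{k+1}^2\le d_k^2-2\mu\beta_k/\alpha+C\beta_k^2(1+d_k).
\]
They are bounded, as in \eqref{fejer}, and summation contradicts $\sum\beta_k=+\infty$.
\end{remark}

\begin{example}
The problem in \cite[Section 4, Test 2]{BLT} has five quadratic components on a box. The first is $-t^2-t$ in the first coordinate $t\in[0,2]$, plus a convex quadratic in the other coordinates. By Proposition~\ref{hidden}, it cannot be prox-convex with a fixed value along a vanishing sequence of parameters, so the theorems of \cite{BLT} do not apply. (In particular, \cite[Example 2.1(i)]{BLT} fails for small $\beta$.)

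The other four components are quadratic forms whose matrices have eigenvalues at least $0.3$. Hence $\nabla^2f\succeq2(1.2-1)I$, and (A2) holds with $\omega=0$ and $h_i=f/5$. Theorems~\ref{thm1} and~\ref{thm2} give convergence for all stepsizes satisfying \eqref{classical}.
\end{example}

\begin{example}
Assumption (A2) cannot be dropped. On $K=(-\infty,1]$, let $f_1(x)=\min\{2x,-x\}$ and $f_2(x)=\max\{-3x,0\}$, so that $f(x)=-x$. From $x_0=0$, the cyclic order gives $x_{2k+1}=-2\beta_k$ and $x_{2k+2}=0$ for every choice of stepsizes. The point $0$ is not stationary.
\end{example}

\section{Sharpness of the Stepsize Condition}\label{sec4}

Fix $\nu\in(0,1]$ and put $\theta=\nu/(1+\nu)\in(0,1/2]$. Let $\mathcal P_\nu$ be the class of problems \eqref{main} in which $K$ is closed and convex, the components are Lipschitz and $\nu$-paraconvex, and $f$ is convex and attains its minimum.

\begin{theorem}\label{sharp}
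For a nonincreasing sequence of positive stepsizes, the following are equivalent.
\begin{itemize}
\item[$(i)$] $\sum\beta_k=+\infty$ and $\sum\beta_k^{1+\theta}<+\infty$.
\item[$(ii)$] On every problem in $\mathcal P_\nu$, every sequence generated by Method~1 converges to a minimizer.
\item[$(iii)$] On every problem in $\mathcal P_\nu$ and from every initial point, Method~2 converges almost surely to a minimizer.
\end{itemize}
Moreover, if $\sum\beta_k^{1+\theta}=+\infty$, each method has unbounded iterates on some problem in $\mathcal P_\nu$ with $K=\R^n$ and $n\le4$. For Method~1 this occurs with $N=3$ and the fixed cyclic order. For Method~2 it occurs almost surely, with $N=2$.
\end{theorem}

The main case is
\begin{equation}\label{gap}
\sum\beta_k^2<+\infty,\qquad\sum\beta_k^{1+\theta}=+\infty,
\end{equation}
and we assume it until the proof of the theorem at the end of the section. For Method~1, we repeat each stepsize three times and relabel. This preserves monotonicity and \eqref{gap}. Both methods then read
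\begin{equation}\label{iter}
x_{l+1}\in\px_{\beta_lf_{i_l}}(\R^n,x_l).
\end{equation}
In the \emph{cyclic case}, $N=3$ and $i_l\equiv l+1\pmod3$, and expectations below are trivial. In the \emph{random case}, $N=2$. We put $t_l=\sum_{k<l}\beta_k$.

We use coordinates $x=(u,v,w)\in\R\times\mathbb C\times\R$, where $\mathbb C=\R^2$ has imaginary unit $\ii$. The coordinate $v$ will make small loops, whose signed area pushes $u$ in a direction along which $f$ is constant. The coordinate $w$ will record the time $t_l$ and adjust the size of the loops to the current stepsize.

\subsection{Auxiliary Results}

For $v\in\mathbb C$ and $s\ge0$, consider the Huber-type function
\[
G(v,s)=\max_{|p|\le1}\Big\{\ip pv+\frac s2(1-|p|^2)\Big\}
=\begin{cases}(s^2+|v|^2)/(2s),&|v|<s,\\ |v|,&|v|\ge s.\end{cases}
\]
It is convex and Lipschitz. For $s>0$ it is $C^1$, with $\nabla_vG=v/\max\{|v|,s\}$ and $0\le\partial_sG\le1/2$.

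\begin{lemma}\label{loop}
In each of the two cases, there are $m\in\mathbb N$ and smooth functions $q_1,\dots,q_N$, compactly supported in the open unit disc, with the following properties.
\begin{itemize}
\item[$(a)$] $\sum q_i=0$, and $|q_i|$, $\|\nabla q_i\|$ and $\|\nabla^2q_i\|$ are at most $1/8$. In particular, $\varphi_i=G(\cdot,1)+q_i$ is convex.
\item[$(b)$] Let $P_i=(I+\nabla\varphi_i)^{-1}$ and $\tau_i(z)=\ip{\nabla q_i(z)}{\ii z}$. For every $l$ and every fixed $z_l$ with $|z_l|\le2$, the points $z_{k+1}=P_{i_k}z_k$ satisfy
\[
\E\sum_{k=l}^{l+m-1}\tau_{i_k}(z_{k+1})\ge2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\zeta$ be smooth, compactly supported in the open unit disc, and equal to $1$ near $\{|z|\le1/2\}$. We take $q_i=\varepsilon\zeta Q_i$, with polynomials $Q_i$ of zero sum specified below. We choose $\varepsilon\in(0,1)$ so small that $(a)$ holds.

If $z^+=P_iz$, then $|z|\ge|z^+|+\min\{|z^+|,1\}-1/8$, so $|z^+|\le\max\{1/2,|z|-3/8\}$. After four steps the orbit therefore stays in $\{|z|\le1/2\}$, where
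\begin{equation}\label{lin}
z=2z^++\varepsilon\nabla Q_i(z^+).
\end{equation}
Since $|\tau_i|\le1/8$, it suffices to bound $\E\tau_{i_k}(z_{k+1})$ below by a positive constant for all large $k-l$, uniformly in $l$ and $z_l$.

\emph{Cyclic case.} Let $p=\exp(-2\pi\ii/3)$ and $Q_i(z)=-\ip z{p^i}$. Then \eqref{lin} becomes $z_{k+1}=(z_k+\varepsilon p^{k+1})/2$. With $c=\varepsilon(2-p)/7$, the difference $z_k-cp^k$ is halved at each step. Hence, uniformly,
\[
\tau_{i_k}(z_{k+1})\longrightarrow-\varepsilon\ip1{\ii c}=\varepsilon\operatorname{Im}c=\frac{\sqrt3}{14}\,\varepsilon^2.
\]

\emph{Random case.} Write $z=a+\ii b$, and let $Q_1=-Q_2=a^2/2-a-b$. With $D=4-\varepsilon^2$ and a uniform random sign $\varsigma$, equation \eqref{lin} gives
\[
a^+=\frac{2a-\varepsilon^2+\varsigma\varepsilon(2-a)}D,\qquad b^+=\frac{b+\varsigma\varepsilon}2,
\]
and $\tau_i(z^+)=\ip z{\ii z^+}=ba^+-ab^+$. Averaging over $\varsigma$, we find
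\[
\E[\tau_i(z^+)\mid z]=\frac{\varepsilon^2(ab-2b)}{2D},\qquad
\E[a^+b^+\mid z]=\frac{ab}D+\frac{\varepsilon^2(2-a-b)}{2D}.
\]
The last term is at least $\varepsilon^2/8$, and $0<1/D<1/3$. Along the orbit we thus have $\liminf\E[ab]\ge\varepsilon^2/8$, while $\E b$ is halved at each step. Hence $\liminf\E\tau_{i_k}(z_{k+1})\ge\varepsilon^4/64$. The initial values are forgotten at a geometric rate, so this bound is uniform.
\end{proof}

Next we select long stretches on which the stepsize is almost constant.

\begin{lemma}\label{blocks}
For every $\eta\in(0,1/4]$ there are $\gamma\in(0,\eta]$, numbers $b_j\in(0,1]$ and times $T_j=t_{l_j}\ge1$, for $j\ge1$, such that:
\begin{itemize}
\item[$(a)$] $(1-\eta)b_j\le\beta_l\le b_j$ for all $l\in J_j:=\{l:(1-\gamma)T_j\le t_l<T_j\}$;
\item[$(b)$] $b_{j+1}\le\eta b_j$ and $T_{j+1}\ge4T_j$;
\item[$(c)$] $\sum T_jb_j^\theta=+\infty$ and $\sum\sqrt{T_jb_j}<+\infty$.
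\end{itemize}
\end{lemma}

\begin{proof}
For $k\ge0$, let $c_k=(1-\eta)^k$. Let $D_k$ be the sum of the stepsizes lying in $(c_{k+1},c_k]$, and let $E$ be the sum of those exceeding $1$. Put $E_k=E+D_0+\dots+D_k$ and $\Lambda=\sum_kc_k^\theta$. By \eqref{gap}, $\sum D_kc_k^\theta=+\infty$. Changing the order of summation gives, for every $p$,
\[
\sum_{k\le p}E_kc_k^\theta\le\Lambda\Big(E+\sum_{k\le p}D_kc_k^\theta\Big).
\]
Let $\gamma=\min\{\eta,1/(2\Lambda)\}$, and call $k$ \emph{good} if $D_k>\gamma E_k$. The other indices contribute at most $\frac12(E+\sum_{k\le p}D_kc_k^\theta)$ to $\sum_{k\le p}D_kc_k^\theta$. Hence $\sum_{k\text{ good}}E_kc_k^\theta=+\infty$.

Since the stepsizes are nonincreasing, each good pair $(b,T)=(c_k,E_k)$ satisfies $(a)$. If $k<k'$ are good, then $c_{k'}\le(1-\eta)c_k$ and $E_k\le(1-\gamma)E_{k'}$. Enumerate the good indices and split the list according to position modulo a large integer. Every resulting subsequence satisfies $(b)$, and at least one has $\sum T_jb_j^\theta=+\infty$. We keep that one and discard its terms with $T_j<1$.

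If $a_j:=T_jb_j^\theta$ is bounded, then $\sqrt{T_jb_j}\le a_j/\sqrt{T_j}$ is summable. Otherwise, observe that $\beta_lt_{l+1}=\sum_{k\le l}\beta_l\beta_k\to0$ by dominated convergence, since $\beta_l\beta_k\le\beta_k^2$. Thus $T_jb_j\to0$. We may then pass to a subsequence on which $a_j\ge1$ and $T_jb_j\le4^{-j}$.
\end{proof}

\subsection{Construction of the Components}

Take $q_i$ and $m$ from Lemma~\ref{loop}, and apply Lemma~\ref{blocks} with $\eta=1/(4m^2)$. Let $\delta=1/(16m)$. Choose a smooth $\chi:\R\to[0,1]$ that vanishes outside $[\delta,1-\delta]$ and equals $1$ on $[2\delta,1-2\delta]$. Set
\[
\kappa=\frac{\delta\gamma}4,\qquad M=\frac{1+\|\chi'\|_\infty/\gamma}\kappa,\qquad r_j=b_j^{1-\theta}.
\]
Note that $b_j=r_j^{1+\nu}$. From now on, $C$ denotes constants independent of $j$.

For $t\ge0$, let $\sigma(t)=\sum_jb_j(2-t/T_j)_+$. By Lemma~\ref{blocks}$(b)$,
\begin{equation}\label{scale}
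b_j\le\sigma(t)\le(1+4\eta)b_j\le2b_j\qquad\text{for }(1-\gamma)T_j\le t\le T_j.
\end{equation}
On $(2T_{j-1},2T_j)$, with $T_0=0$, we have $-\sigma'=\lambda_j:=\sum_{k\ge j}b_k/T_k$, and $b_j/T_j\le\lambda_j\le2b_j/T_j$. By Lemma~\ref{blocks}$(c)$, the map
\[
t\longmapsto\int_t^\infty\sqrt{M|\sigma'(t')|}\,dt'
\]
is a decreasing bijection from $[0,\infty)$ onto a bounded interval $(0,w_0]$. Let $\hat t$ be its inverse.

Put $s(w)=\sigma(\hat t(w))$ on $(0,w_0]$ and $s=0$ on $(-\infty,0]$, and continue $s$ beyond $w_0$ with constant slope. Then
\begin{equation}\label{slopes}
s'(w)=\sqrt{\lambda_j/M},\qquad\hat t\,'(w)=-\frac1{Ms'(w)}\qquad\text{if }2T_{j-1}<\hat t(w)<2T_j.
\end{equation}
Thus $s$ is convex, nondecreasing and Lipschitz, and $s'(0)=0$.

Let $\chi_j(w)=\chi\big((T_j-\hat t(w))/(\gamma T_j)\big)$ on $(0,w_0]$, and let $\chi_j=0$ elsewhere. These functions have disjoint supports. They are smooth, because $\hat t$ is affine near each support. From \eqref{slopes}, $\lambda_j\ge b_j/T_j$ and $T_j\sqrt{M\lambda_j}\ge\sqrt{b_j}\ge r_j$, we get
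\begin{equation}\label{cut}
b_j|\chi_j'|\le\frac{\|\chi'\|_\infty}\gamma\,s',\qquad|\chi_j'|\le\frac C{r_j},\qquad|\chi_j''|\le\frac C{r_j^2}.
\end{equation}
Finally, define
\[
F(x)=Ms(w)+G(v,s(w)),\qquad B_{ij}(x)=b_j\chi_j(w)\,q_i\Big(\frac{\exp(-\ii u/r_j)\,v}{b_j}\Big),
\]
and
\begin{equation}\label{comp}
f_i=F+\sum_{j\ge1}B_{ij},\qquad i=1,\dots,N.
\end{equation}

\begin{proposition}\label{admissible}
The functions \eqref{comp} define a problem in $\mathcal P_\nu$ on $\R^4$.
\end{proposition}

\begin{proof}
The function $F$ is convex, since $G$ is convex and nondecreasing in its second argument. It is Lipschitz and nonnegative, and $F(0)=0$. As $\sum q_i=0$, the sum $f=NF$ is convex and attains its minimum.

For fixed $i$, the functions $B_{ij}$ have disjoint supports and uniformly bounded gradients, and $|B_{ij}|\le b_j$. The partial sums in \eqref{comp} therefore converge uniformly with a common Lipschitz constant, so $f_i$ is Lipschitz.

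We claim that for each $x$ there is $g$ such that
\begin{equation}\label{support}
f_i(x')\ge f_i(x)+\ip g{x'-x}-Cd^{1+\nu}\qquad\text{for all }x',\quad d:=\|x'-x\|,
\end{equation}
with $C$ independent of $x$. Applying \eqref{support} from a point of a segment to its two endpoints, and averaging, gives $\nu$-paraconvexity with $\rho=2C$.

Let $w$ be the last coordinate of $x$. If $w\notin\supp\chi_j$, then \eqref{cut} gives
\[
|B_{ij}(x')|\le Cb_j\min\{1,d^2/r_j^2\}\le Cd^{1+\nu}.
\]
At most one $B_{ij}(x')$ is nonzero, and $w$ lies in at most one support. It thus suffices to prove \eqref{support} for $F$, where it is clear, and for each $H=F+B_{ij}$, uniformly in $j$. Write $b=b_j$ and $r=r_j$.

Near $\supp B_{ij}$, the function $s$ is affine and $F=(M+\frac12)s+|v|^2/(2s)$. On this support, $|v|<b\le s\le2b$ and $(s')^2/s\le2$. For a direction $h=(h_u,h_v,h_w)$, we obtain
\[
\nabla^2F[h,h]=\frac1s\Big|h_v-\frac{s'h_w}s\,v\Big|^2\ge\frac{|h_v|^2}{4b}-2h_w^2.
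\]
As a function of $(u/r,v/b,w/r)$, the quotient $B_{ij}/b$ has second derivatives bounded by $C$. Its Hessian in the middle variable has norm at most $1/8$. By Young's inequality,
\[
\nabla^2B_{ij}[h,h]\ge-\frac{|h_v|^2}{8b}-\frac Cr|h_v|\|h\|-\frac{Cb}{r^2}\|h\|^2\ge-\frac{|h_v|^2}{4b}-\frac{C'b}{r^2}\|h\|^2.
\]
Since $b/r^2=r^{\nu-1}\ge1$, the function $H+Cr^{\nu-1}\|\cdot\|^2$ is locally convex near $\supp B_{ij}$ for a suitable $C$. Off this support $H=F$, so the function is convex on $\R^4$. Consequently, there is $g$ with
\begin{equation}\label{quad}
H(x')\ge H(x)+\ip g{x'-x}-Cr^{\nu-1}d^2\qquad\text{for all }x'.
\end{equation}
For $d\le r$, this proves the claim. For $d>r$, apply \eqref{quad} at $x+\frac rd(x'-x)$, and use $|H-F|\le b$ and the convexity of $F$. This yields
\begin{align*}
\ip g{x'-x}&\le F(x')-F(x)+(C+2)\frac{bd}r\\
&\le H(x')-H(x)+(C+4)d^{1+\nu}.\qedhere
\end{align*}
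\end{proof}

\subsection{Divergence of the Iterates}

\begin{proposition}\label{escape}
Let $x_l=(u_l,v_l,w_l)$ satisfy \eqref{iter} for the functions \eqref{comp}, with $x_0=(0,0,w_0)$. Then $u_{l_j}\to+\infty$, almost surely in the random case.
\end{proposition}

\begin{proof}
All thresholds implicit in ``for large $j$'' below are deterministic.

\emph{Step 1: the coordinate $w$.} By \eqref{cut}, the bound on $\partial_sG$ and the choice of $M$, the one-sided derivatives of $f_i$ in $w$ satisfy
\[
(1-\kappa)Ms'_\pm(w)\le\partial_w^\pm f_i(x)\le(1+\kappa)Ms'_\pm(w).
\]
At $w\le0$ they vanish, because $\big|f_i(x)-|v|\big|\le(M+1)s(w)$ everywhere. Minimality in \eqref{iter} gives
\[
\partial_w^-f_{i_l}(x_{l+1})\le\frac{w_l-w_{l+1}}{\beta_l}\le\partial_w^+f_{i_l}(x_{l+1}).
\]
By induction, $0<w_{l+1}<w_l$. Put $\hat t_l=\hat t(w_l)$. By \eqref{slopes} and the convexity of $s$,
\[
0<\hat t_{l+1}-\hat t_l=\int_{w_{l+1}}^{w_l}\frac{dw}{Ms'(w)}\le(1+\kappa)\beta_l.
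\]
If $(\hat t_l,\hat t_{l+1}]$ contains none of the points $2T_k$, then $s'$ is constant near $[w_{l+1},w_l)$, and the increment is at least $(1-\kappa)\beta_l$. Each point $2T_k$ affects at most one step, and $t_l\le T_j$ implies $\hat t_l<2T_j$. Hence, for large $j$,
\begin{equation}\label{clock}
|\hat t_l-t_l|\le\kappa T_j+j\beta_0\le\tfrac12\delta\gamma T_j\qquad\text{whenever }t_l\le T_j.
\end{equation}

Suppose that $j$ is large and $\chi_j(w_{l+1})\ne0$. Then
\[
(1-\gamma+\delta\gamma)T_j\le\hat t_{l+1}\le(1-\delta\gamma)T_j<\hat t_{l_j}.
\]
Thus $l+1<l_j$, and \eqref{clock} gives $t_l\ge(1-\gamma)T_j+\delta\gamma T_j/2-\beta_0$. It follows that
\begin{equation}\label{active}
\chi_j(w_{l+1})\ne0\quad\Longrightarrow\quad l\in J_j.
\end{equation}
Call $l\in J_j$ \emph{central} if both $t_l$ and $t_{l+1}$ lie in $[(1-\gamma+3\delta\gamma)T_j,(1-3\delta\gamma)T_j]$. By \eqref{clock}, $\chi_j(w_{l+1})=1$ for every central $l$.

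\emph{Step 2: the coordinate $v$.} Optimality in $v$ gives
\[
\Big|\frac{v_l-v_{l+1}}{\beta_l}-\frac{v_{l+1}}{\max\{|v_{l+1}|,s(w_{l+1})\}}\Big|\le\frac18,
\]
and so $|v_{l+1}|\le\max\{s(w_{l+1}),|v_l|-\beta_l/2\}$. Since $s(w_l)$ decreases, $|v_l|\le s(w_0)$ for all $l$.

Let $k$ be the first index with $t_k\ge(1-\gamma+\delta\gamma)T_j$. By \eqref{clock} and \eqref{scale}, $s(w_k)\le2b_j$. Therefore
\[
|v_l|\le\max\{2b_j,\ s(w_0)-(t_l-t_k)/2\}\qquad\text{for }l\ge k.
\]
For central $l$ we have $t_l-t_k\ge2\delta\gamma T_j-\beta_0$. Hence $|v_l|\le2b_j$ at all central indices when $j$ is large.

\emph{Step 3: the gain over $m$ steps.} Fix a large $j$, and put $z_l=\exp(-\ii u_l/r_j)v_l/b_j$. If $\chi_j(w_{l+1})\ne0$, optimality in $u$ gives
\begin{equation}\label{drift}
u_{l+1}-u_l=\beta_lb_j^\theta\chi_j(w_{l+1})\,\tau_{i_l}(z_{l+1}).
\end{equation}
If all the cutoffs vanish at $w_{l+1}$, then $u_{l+1}=u_l$.

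Let $l$ be central, and put $\Delta_l=(u_{l+1}-u_l)/r_j$. Then $|z_l|\le2$ and $|\Delta_l|\le b_j^{2\theta}$. Optimality in $v$ becomes
\[
\exp(-\ii\Delta_l)z_l=z_{l+1}+\frac{\beta_l}{b_j}\Big(\frac{z_{l+1}}{\max\{|z_{l+1}|,s(w_{l+1})/b_j\}}+\nabla q_{i_l}(z_{l+1})\Big).
\]
By \eqref{scale} and Lemma~\ref{blocks}$(a)$, for large $j$,
\[
|z_{l+1}+\nabla\varphi_{i_l}(z_{l+1})-z_l|\le4\eta+\tfrac98\eta+2b_j^{2\theta}\le6\eta.
\]
Since $P_i$ is nonexpansive, $|z_{l+1}-P_{i_l}z_l|\le6\eta$.

Consider a group of $m$ consecutive central indices starting at $l$. Throughout the group, the points $z_k$ stay within $6m\eta$ of the orbit in Lemma~\ref{loop} that starts at $z_l$ and uses the same indices $i_k$. Each $\tau_i$ is $\frac14$-Lipschitz and bounded by $\frac18$. Hence $(u_{l+m}-u_l)/b_j^{1+\theta}$ differs from the sum in Lemma~\ref{loop}$(b)$ by at most
\[
m\Big(\frac\eta8+\frac{6m\eta}4\Big)\le2m^2\eta=\frac12.
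\]
The indices $i_l,i_{l+1},\dots$ are independent of $\mathcal F_l$, so
\begin{equation}\label{gain}
\E[u_{l+m}-u_l\mid\mathcal F_l]\ge b_j^{1+\theta},\qquad|u_{l+m}-u_l|\le mb_j^{1+\theta}.
\end{equation}

\emph{Step 4: summation.} Divide the central indices of $J_j$ into $n_j$ groups of $m$ consecutive indices, leaving fewer than $m$ over. These groups are deterministic. For large $j$, the stepsizes at the ungrouped indices of $J_j$ add up to at most $6\delta\gamma T_j+m+2\le7\delta\gamma T_j$. All the stepsizes in $J_j$ add up to at least $\gamma T_j-1$. Hence $n_jmb_j\ge\gamma T_j/2$.

Let $U_j$ be the total displacement of $u$ over the steps with $\chi_j(w_{l+1})\ne0$. Let $R_j$ be the sum, over the groups of $J_j$, of the centered increments $u_{l+m}-u_l-\E[u_{l+m}-u_l\mid\mathcal F_l]$. By \eqref{active}, \eqref{drift} and \eqref{gain},
\[
U_j\ge n_jb_j^{1+\theta}-\tfrac78\delta\gamma T_jb_j^\theta+R_j\ge\frac\gamma{4m}T_jb_j^\theta+R_j.
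\]
The centered increments are martingale differences, and the sum of their variances is at most
\[
\sum_jn_jm^2b_j^{2+2\theta}\le\frac m{(1-\eta)^2}\sum_l\beta_l^2<+\infty.
\]
So $\sum R_j$ converges almost surely, and $\sum U_j=+\infty$ by Lemma~\ref{blocks}$(c)$. Finally, \eqref{clock} and \eqref{active} show that $u_{l_j}=U_1+\dots+U_j$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
By \eqref{power} and Theorems~\ref{thm1} and~\ref{thm2}, $(i)$ implies $(ii)$ and $(iii)$. If $\sum\beta_k<+\infty$, both methods fail for $N=1$, $f_1=|\cdot|$ and a distant initial point. If \eqref{gap} holds, Propositions~\ref{admissible} and~\ref{escape} provide the required problems. It remains to treat $\sum\beta_k^2=+\infty$, for which we use problems on $\R$ with $f=0$.

For Method~2, take $f_1(x)=x=-f_2(x)$. Then $x_k^2-\sum_{l<k}\beta_l^2$ is a martingale, and $|x_{k+1}-x_k|\le\beta_0$. By optional stopping, $(x_k)$ almost surely leaves every bounded interval.

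For Method~1, with its original indexing, take $f_i(x)=\varepsilon\sin(x+2\pi i/3)$ for $i=1,2,3$. These functions have bounded $\nu$-H\"older derivatives, so they are Lipschitz and $\nu$-paraconvex. One step maps $x$ to
\[
x-\beta f_i'(x)+\beta^2f_i''(x)f_i'(x)+O(\varepsilon^3\beta^3),
\]
uniformly in $x$. Since $\sum f_i'=0$, composing three steps and using the product-to-sum formula gives
\begin{align*}
x_{3k+3}-x_{3k}&=\beta_k^2\sum_{1\le i\le j\le3}f_i'(x_{3k})f_j''(x_{3k})+O(\varepsilon^3\beta_k^3)\\
&=-\frac{\sqrt3}4\varepsilon^2\beta_k^2+O(\varepsilon^3\beta_k^3).
\end{align*}
If $\varepsilon\beta_0$ is small enough, then $x_{3k}\to-\infty$.
\end{proof}

\begin{remark}
For $\beta_k=(k+1)^{-a}$ with $a\ge0$, either method converges on all of $\mathcal P_\nu$ exactly when $(1+\nu)/(1+2\nu)<a\le1$. For weakly convex components this range is $2/3<a\le1$, whereas \eqref{classical} allows $1/2<a\le1$.
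\end{remark}

\section{Conclusions}\label{sec5}

Both splitting PPAs converge when the components are Lipschitz and semiconvex and only their sum is convex or quasiconvex. This contains the known prox-convex theorems and covers nonconvex components, which those theorems exclude. For paraconvex components and nonincreasing stepsizes, the condition obtained here is necessary and sufficient, and it is the same for the permuted and the random order.

We have not proved necessity for moduli other than powers, or for stepsizes that are not monotone. We also leave open whether the counterexamples under \eqref{gap} exist in dimension below four, or with two components in cyclic order.

\end{document}
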